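# Identifying Nonlinear Undirected Networks from Two Generic Gaussian Inputs: The Smooth Invertible and Analytic Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a nonlinear undirected network on $N$ nodes from the distributions of its outputs. The inputs are never observed, but are Gaussian with known means and covariances. Undirected means that input and output satisfy $x=\nabla u(y)$ for an unknown energy $u$, which need not be convex, sparse or parametric. We assume either that $\nabla u$ is a smooth diffeomorphism, or that $u$ is real analytic and a fixed unknown rule selects among the equilibria. For every $N$ and every such network, we prove that almost every pair of Gaussian inputs determines the network within its class. This is a counterpart of the uniqueness in Brenier's theorem, with a second input in place of convexity. One input does not suffice, and smooth invertible networks without the symmetry need at least $N$. On $C^\infty$-compact families of smooth invertible undirected networks, recovery is stable with every Hölder exponent below one. Hence $P$ samples give error $O(P^{-1/2+\epsilon})$ on bounded sets, with constants that depend on the network and the inputs.

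## I. Introduction

Consider a network of $N$ nodes whose input graph signal $x\in\mathbb R^N$ and output $y\in\mathbb R^N$ are tied by balance equations $x=\Psi(y)$. We call the network *undirected* if its interactions are reciprocal, meaning $\partial_j\Psi_i=\partial_i\Psi_j$. Equivalently,
$$x=\nabla u(y)\tag{1}$$
for an energy $u$. Nodes $i\ne j$ share an edge when $\partial_i\partial_ju$ is not identically zero.

The energy $u=\frac12y^TH^{-1}y$ gives $y=Hx$, so (1) contains every invertible symmetric graph filter $H$. Energies $\sum_i\phi_i(y_i)+\sum_{i<j}\phi_{ij}(y_i-y_j)$ describe nonlinear resistors, springs and coupled oscillators at rest. Interactions among more than two nodes are also allowed. If $u$ is not convex, the same input may admit several equilibria.

Our goal is to recover $u$, and with it the graph and every interaction law, from the outputs of $M$ processes whose inputs are known only in distribution. We show that $M=2$ generic Gaussian inputs suffice for any $N$, provided $\nabla u$ is a smooth diffeomorphism or $u$ is analytic. In these classes, an unknown function of $N$ variables requires no more processes than an unknown symmetric matrix.

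**Relation to prior work.** Shafipour, Segarra, Marques and Mateos [1] treated the linear problem. They showed that one input covariance determines a positive semidefinite filter but leaves $2^N$ symmetric ones, and they studied identification from two covariances. They left directed graphs and nonlinear interactions for future work. Directed linear filters are identified from four processes in [2], and linear structural equation models are treated in [3], [4].

For nonlinear maps, the theorem of Brenier and McCann [5], [6] implies that the gradient of a *convex* function is determined by its action on one absolutely continuous law. This is the nonlinear version of the positive semidefinite case; see [7] for its use in identifiability.

Without structural assumptions, known guarantees use a number of inputs that grows with $N$. This is so in nonlinear independent component analysis [8]. It is also so in [9], where more than $2N+1$ generic densities determine any diffeomorphism between compact $N$-manifolds. Montagna [10] uses three Gaussian environments to identify the Jacobian of an invertible model at one point, up to scaling and permutation. Under a faithfulness assumption this yields an acyclic causal graph, though not the nonlinear map. To our knowledge, it was not known that a fixed number of inputs determines an entire nonconvex gradient map.

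We borrow several ideas. Density ratios cancel Jacobian determinants in [8], [9], and their Hessians at a critical point are used in [10]. Solving a Hamilton–Jacobi equation by power series is classical [11], as is taking commutators in an overdetermined system [12].

**Paper outline.** Section II formulates the problem. Section III contains the main theorem. Section IV treats designed inputs and inputs with unknown variances. Section V gives a reconstruction algorithm and a finite-sample guarantee, and Section VI concludes. Most proofs are in the Appendix.

**Notation.** $D^2u$ is the Hessian, $\partial_r$ is the derivative along $r$, and $[Z,L]=ZL-LZ$. Transposes of complex vectors are not conjugated. The homogeneous part of degree $n$ of a Taylor series $w$ is $w^{[n]}$, and $z$ denotes the displacement from its center. A function is *flat* at a point if its Taylor series there is zero. Smooth means $C^\infty$, and "almost every" (a.e.) refers to Lebesgue measure.

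## II. Problem Statement

A *network* is a pair $(u,T)$, where $u:\mathbb R^N\to\mathbb R$ is smooth and $T:\mathbb R^N\to\mathbb R^N$ is a Borel map with $\nabla u(T(x))=x$ for a.e. $x$. The response $T$ plays the role of a nonlinear graph filter. Energies are understood up to additive constants, and responses up to null sets. We consider two classes.

- In $\mathcal R_{\rm inv}$, the map $\nabla u$ is a smooth diffeomorphism of $\mathbb R^N$, and $T$ is its inverse.
- In $\mathcal R_{\rm an}$, the energy is real analytic on $\mathbb R^N$, and $T$ is any Borel selection of equilibria. The map $\nabla u$ need not be injective.

Process $m$ has input $x_m\sim\mathcal N(\mu_m,C_m)$, with $C_m\succ0$ and log-density $q_m$. Its output $T(x_m)$ has law $\nu_m$, and we use the same symbol for the density. The problem is to recover $(u,T)$ from $\nu_1,\dots,\nu_M$.

### A. Linear versus nonlinear observations

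Output covariances no longer summarize the data, so we work with densities.

**Lemma 1.** *Let $\mathcal S=\{y:\det D^2u(y)\neq0,\ T(\nabla u(y))=y\}$.*

*a) The law $\nu_m$ has density $1_{\mathcal S}\,e^{q_m(\nabla u)}|\det D^2u|$.*

*b) Suppose networks $(u,T)$ and $(v,T')$ of the same class have the same output law under Gaussian inputs with log-densities $q$ and $q'$. Then*
$$e^{q(\nabla u)}|\det D^2u|=e^{q'(\nabla v)}|\det D^2v|\quad\text{on }\mathbb R^N.\tag{2}$$
*If moreover $\nabla v=\nabla u$, then $T'=T$ a.e.*

**Proof:** See Appendix A. ∎

For $M=2$, assume that $A:=C_1^{-1}-C_2^{-1}$ is invertible, and set
$$B=C_1^{-1},\qquad p=B\mu_1,\qquad c=A^{-1}(p-C_2^{-1}\mu_2).$$
The parameter $\theta=(A,c,B,p)$ is a smooth change of coordinates on such input pairs, so null sets correspond. We have $\nabla q_1(x)=p-Bx$, and $q_2-q_1$ differs by a constant from
$$f(x)=\tfrac12(x-c)^TA(x-c).$$
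By (2), any energy $v$ of the same class that explains both output laws satisfies
$$f(\nabla v)=g,\qquad g:=f(\nabla u),\tag{3}$$
$$q_1(\nabla v)+\log|\det D^2v|=\ell,\qquad \ell:=q_1(\nabla u)+\log|\det D^2u|.\tag{4}$$
Both hold on the dense open set where $D^2u$ is invertible, and (3) extends everywhere by continuity. This Hamilton–Jacobi equation and this Monge–Ampère equation replace the quadratic matrix equations of [1]. Equation (4) need not be elliptic.

### B. Undirected versus directed networks

One process is insufficient in both classes, because the $2^N$ ambiguity of [1] already occurs for affine responses. Without reciprocity, the number of processes must grow with $N$. The next statement is a version of the familiar obstruction by measure-preserving maps [13].

**Proposition 1.** *Let $T$ be a smooth diffeomorphism of $\mathbb R^N$, and take $1\le M\le N-1$ inputs with smooth positive densities. Then infinitely many smooth diffeomorphisms have the same $M$ output laws as $T$.*

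**Proof:** See Appendix A. ∎

## III. Nonlinear Graph Filter Identification

**Theorem 1.** *Let $N\geq1$, and fix $(u,T)$ in $\mathcal R_{\rm inv}$ or in $\mathcal R_{\rm an}$.*

*a) For a.e. $(\mu_1,C_1,\mu_2,C_2)$, no other network of the same class has the same two output laws.*

*b) Suppose $(u,T)\in\mathcal R_{\rm an}$, and $\nabla u$ has a zero at which $D^2u$ is invertible. For $\mu_1=\mu_2=0$ and a.e. $(C_1,C_2)$, the only networks in $\mathcal R_{\rm an}$ with the same two output laws are $(u,T)$ and $(-u,T(-\,\cdot))$.*

The exceptional null sets may depend on the network. The proof has two steps. We first recover the Taylor series of $u$ at one operating point, and then show that this series determines the solution everywhere.

### A. Recovery at the operating point

Fix $y_0$ with $\nabla u(y_0)=c$ and $K:=D^2u(y_0)$ invertible. Let $\lambda_1,\dots,\lambda_N\in\mathbb C$ be the eigenvalues of $E:=AK$. We impose a nonresonance condition.

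**A-1)** $\sum_in_i\lambda_i\ne0$ for every nonzero integer vector $(n_1,\dots,n_N)$.

Then the numbers $\omega_i=\lambda_i^2$ are nonzero and distinct. Since $A^{-1}E$ is symmetric, the eigenvectors $r_i$ of $E$ are orthogonal for the nondegenerate bilinear form $A^{-1}$. Scale them over $\mathbb C$ so that $r_i^TA^{-1}r_i=1$. Then
$$K^{-1}=\sum_i\lambda_i^{-1}r_ir_i^T.\tag{5}$$

Since $D^2g(y_0)=KAK$, the pairs $(\omega_i,r_i)$ are the eigenpairs of $A\,D^2g(y_0)$, which is determined by the data. Only the signs of the $\lambda_i$ are missing. To find them, define
$$W_{ki}=\frac{\partial_{r_i}^2\partial_{r_k}g(y_0)}{4\omega_i-\omega_k},\qquad a_k=(p-Bc)^TA^{-1}r_k .$$
The denominators are nonzero by A-1). Consider the following *linear* system in $\tau\in\mathbb C^N$:
$$\tau_k\,\partial_{r_k}\ell(y_0)+\sum_iW_{ki}(\tau_i-2\tau_k)=a_k,\qquad k=1,\dots,N.\tag{6}$$

**A-2)** The matrix of (6) is invertible.

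**Proposition 2.** *Let $v$ be a formal power series at $y_0$ with $\nabla v(y_0)=c$.*

*a) Assume A-1). If $v$ solves (3), then $A\,D^2v(y_0)r_i=\lambda_i'r_i$ with $\lambda_i'=\pm\lambda_i$, and these $N$ signs determine $v$.*

*b) Assume A-1). If $v$ solves (3) and (4), then $\tau_i=1/\lambda_i'$ solves (6). If A-2) also holds, $v$ is therefore the Taylor series of $u$.*

*c) Given $c$ and $y_0$, condition A-1) holds for a.e. $A$. Given also such an $A$ and any $B$, condition A-2) holds for a.e. $p$.*

**Proof:** See Appendix B. ∎

### B. From the operating point to the whole space

An analytic energy is determined by its Taylor series. For smooth energies we need a unique continuation theorem that does not rely on ellipticity.

**Proposition 3.** *Fix $(u,T)\in\mathcal R_{\rm inv}$. For a.e. $\theta$, the following holds. If a smooth $v$ solves (3) and (4) on $\mathbb R^N$, and $\nabla v-\nabla u$ is flat at one point, then $\nabla v=\nabla u$ everywhere.*

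**Proof:** See Appendix C. ∎

The idea is that $v-u$ is annihilated by a vector field, by a second-order operator, and hence by all their commutators. At any given point, these equations have full rank for inputs that make it the operating point. The determinant that records this rank is a polynomial in $\theta$. It follows that, for a.e. $\theta$, the determinant is flat nowhere, and this suffices for continuation.

**Proof of Theorem 1:** For a), Sard's theorem shows that for a.e. $c$ the point $y_0=T(c)$ satisfies $\nabla u(y_0)=c$ and has an invertible Hessian. Since $T$ is Borel, the sets where A-1) or A-2) fails are measurable. By Proposition 2c) and Fubini's theorem, both conditions hold for a.e. $\theta$.

Let $(v,T')$ be a network of the same class with the same output laws. By (2), $D^2v(y_0)$ is invertible. Differentiating (3) gives
$$D^2v(y_0)\,A\,(\nabla v(y_0)-c)=0,$$
so $\nabla v(y_0)=c$. By Proposition 2b), $\nabla v-\nabla u$ is flat at $y_0$. It then vanishes identically, by analyticity in $\mathcal R_{\rm an}$ and by Proposition 3 in $\mathcal R_{\rm inv}$. Lemma 1 gives $T'=T$ a.e. Part b) is proved in Appendix D. ∎

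**Remark 1 (Dependence on the network).** For $N\ge2$, no zero-mean pair identifies all networks up to sign. Write $C_m=RD_mR^T$ with $D_1,D_2$ diagonal, and let $H=R^{-T}\Lambda R^{-1}$ with $\Lambda$ diagonal and invertible. Then $HC_mH$ does not depend on the signs of the entries of $\Lambda$.

## IV. Designed and Unknown Inputs

Throughout this section, $(u,T)\in\mathcal R_{\rm an}$, and there is a point $y_0$ with $\nabla u(y_0)=0$ and $K=D^2u(y_0)$ invertible. All inputs are independent across nodes.

### A. Four fixed inputs

Two more processes remove the exceptional set altogether.

**Proposition 4.** *Let $D$ be diagonal with distinct positive entries, and let $\mathbf 1$ be the all-one vector. The outputs under $\mathcal N(0,I)$, $\mathcal N(\mathbf 1,I)$, $\mathcal N(0,2I)$ and $\mathcal N(0,D)$ determine every such network within $\mathcal R_{\rm an}$.*

**Proof:** See Appendix E. ∎

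### B. Unknown input variances

Call a matrix *monomial* if it is a permutation matrix times an invertible diagonal matrix.

**Proposition 5.** *Suppose in addition that:*

*B-1) all leading principal minors of $K$ are nonzero; and*

*B-2) the only monomial matrices $Q$ with $QK$ symmetric are multiples of $I$.*

*Then the following holds for a.e. triple of positive diagonal matrices $D_1,D_2,D_3$. Let $(v,T')\in\mathcal R_{\rm an}$, and let $D_1',D_2',D_3'$ be positive diagonal matrices. If $(v,T')$ under the inputs $\mathcal N(0,D_m')$ has the same output laws as $(u,T)$ under $\mathcal N(0,D_m)$, then for some $t\ne0$,*
$$v=tu,\qquad D_m'=t^2D_m,\qquad T'(tx)=T(x)\ \text{ a.e.}$$

**Proof:** See Appendix E. ∎

Condition B-2) is necessary already for quadratic $u$, since $K$ and $x$ could otherwise be replaced by $QK$ and $Qx$.

## V. Algorithms

In this section the network belongs to $\mathcal R_{\rm inv}$, and $\theta$ lies outside the null sets excluded in the proof of Theorem 1a).

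### A. Reconstruction from the output densities

Here $\ell=\log\nu_1$, and $g=\log(\nu_2/\nu_1)$ up to a constant. Since $\nabla g=D^2u\,A(\nabla u-c)$, the point $y_0$ is the only critical point of $g$. Proposition 2 thus gives the following procedure.

**Algorithm 1: Taylor coefficients of the energy up to order $n\geq3$**

1. Locate the critical point $y_0$ of $g$.
2. Compute the eigenpairs $(\omega_i,r_i)$ of $A\,D^2g(y_0)$, scaled so that $r_i^TA^{-1}r_i=1$.
3. Solve (6), and set $D^2u(y_0)=(\sum_i\tau_ir_ir_i^T)^{-1}$.
4. Obtain $u^{[3]},\dots,u^{[n]}$ in turn from the recursion (8) of Appendix B.

Given $y_0$ and the derivatives of $g$ and $\ell$ there, this takes one eigendecomposition and $N^{O(n)}$ arithmetic operations. No search over signs is needed.

### B. Estimation from samples

Let $\mathcal K\subset\mathcal R_{\rm inv}$ be compact for locally uniform convergence of $\nabla v$ and all its derivatives. An example is the set of energies that satisfy, on all of $\mathbb R^N$,
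$$|\nabla v(0)|\le\kappa_1,\qquad \|(D^2v)^{-1}\|\le\kappa_1,\qquad \|D^kv\|\le\kappa_k\quad(k\ge2),$$
for arbitrary constants $\kappa_k$. This set lies in $\mathcal R_{\rm inv}$ by Hadamard's global inverse theorem, and is compact by the Arzelà–Ascoli theorem.

Let $\rho(\nu,\nu')$ be the supremum of $|\nu(\mathcal B)-\nu'(\mathcal B)|$ over axis-parallel boxes $\mathcal B$. Write $\nu_m^v$ for the output laws of $v$, and set $\Delta(v)=\max_m\rho(\nu_m^v,\nu_m^u)$. Given the empirical laws $\hat\nu_m$ of $P$ independent outputs per process, choose
$$\hat u\in\arg\min_{v\in\mathcal K}\ \max_{m=1,2}\rho(\nu_m^v,\hat\nu_m).$$

**Theorem 2.** *Fix $u\in\mathcal K$. For a.e. pair of Gaussian inputs, the following holds. For every closed cube $\mathcal Q$, integer $s\ge0$ and $\epsilon\in(0,\frac12)$, there is a constant $\kappa=\kappa(N,u,\theta,\mathcal K,\mathcal Q,s,\epsilon)$ such that:*

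*a) For all $v\in\mathcal K$,*
$$\|\nabla v-\nabla u\|_{C^s(\mathcal Q)}\le\kappa\,\Delta(v)^{1-\epsilon}.$$

*b) For every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\nabla\hat u-\nabla u\|_{C^s(\mathcal Q)}\le\kappa\Big(\frac{N+t}{P}\Big)^{1/2-\epsilon}.\tag{7}$$

*c) Suppose $\mathcal Q$ is large enough that $\partial_i\partial_ju\not\equiv0$ on $\mathcal Q$ for every edge. For all large $P$, with probability at least $1-\exp(-P^{1/3})$, the edges are exactly the pairs $i\neq j$ with $\max_{\mathcal Q}|\partial_i\partial_j\hat u|>P^{-1/4}$.*

**Proof:** See Appendix F. ∎

**Remark 2 (Dimension and computation).** The exponent in (7) does not depend on $N$, but it uses bounds on derivatives of every order. We do not bound $\kappa$ in terms of $N$, and we do not claim that $\hat u$ can be computed efficiently.

## VI. Concluding Summary

Two generic Gaussian input processes identify a nonlinear undirected network of any size, within the smooth invertible class or the analytic class. In the analytic class they also identify the rule that selects among equilibria. Two is the smallest possible number, and general smooth invertible maps require at least $N$. On compact families of smooth invertible undirected networks, the energy can be estimated on bounded sets at a nearly parametric rate.

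We leave open the zero-mean case for smooth nonanalytic energies, observation noise, and guarantees with sample size polynomial in $N$.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* The map $\nabla u$ is injective on the Borel set $\mathcal S$. Its image contains every regular value $x$ with $\nabla u(T(x))=x$, so it has full measure by Sard's theorem. For a Borel set $\mathcal A$, the set $T^{-1}(\mathcal A)$ therefore equals $\nabla u(\mathcal A\cap\mathcal S)$ up to a null set. The change of variables formula gives a).

For b), equality of the densities shows that $\mathcal S$ and its counterpart $\mathcal S'$ agree up to a null set, and that (2) holds a.e. on $\mathcal S$. In $\mathcal R_{\rm inv}$ we have $\mathcal S=\mathbb R^N$, and continuity gives (2) everywhere. In $\mathcal R_{\rm an}$ the squares of the two sides are analytic and agree on a set of positive measure, hence everywhere.

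Finally, if $\nabla v=\nabla u$, then $T'=T$ on $\nabla u(\mathcal S\cap\mathcal S')$. This set has full measure because $\nabla u$ maps null sets to null sets. ∎

*Proposition 1.* There are at most $N-2$ ratios of the other input densities to the first. Work near a point where their Jacobian has maximal rank. The constant rank theorem gives coordinates $\zeta$ in which no ratio depends on $\zeta_1$ or $\zeta_2$.

Let $\sigma$ be the first density in these coordinates, and let $\chi\neq0$ be a smooth bump function supported in the chart. Set
$$\xi=\sigma^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0).$$
Then $\operatorname{div}(h\sigma\xi)=0$ when $h=1$ or $h$ is one of the ratios. The flow $F_t$ of this nonzero, compactly supported field thus preserves every input law. All the maps $T\circ F_t$ have the same outputs. ∎

### B. Proof of Proposition 2

For a), put $E'=A\,D^2v(y_0)$. The quadratic terms of (3) give $(E')^2=E^2$. Hence $E'$ commutes with $E^2$, whose eigenvalues are distinct. It follows that $E'r_i=\lambda_i'r_i$ with $\lambda_i'=\pm\lambda_i$. The terms of degree $n\ge3$ in (3) read
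$$(E'z)^T\nabla v^{[n]}=g^{[n]}-\frac12\sum_{j=3}^{n-1}(\nabla v^{[j]})^TA\,\nabla v^{[n+2-j]}.\tag{8}$$
In the coordinates $z=\sum_i\zeta_ir_i$, the operator $(E'z)^T\nabla$ multiplies the monomial $\zeta^\alpha$ by $\sum_i\alpha_i\lambda_i'$. This is nonzero by A-1), so (8) determines $v^{[n]}$ from the lower-order terms.

For b), the case $n=3$ of (8) gives
$$\partial_{r_i}^2\partial_{r_k}v(y_0)=\frac{\partial_{r_i}^2\partial_{r_k}g(y_0)}{2\lambda_i'+\lambda_k'}.$$
Differentiate (4) along $r_k$ at $y_0$. Using $D^2v(y_0)r_k=\lambda_k'A^{-1}r_k$ and the analogue of (5) for $v$, we obtain
$$\partial_{r_k}\ell(y_0)=\lambda_k'a_k+\sum_i\frac{\partial_{r_i}^2\partial_{r_k}g(y_0)}{\lambda_i'(2\lambda_i'+\lambda_k')}.\tag{9}$$
Divide by $\lambda_k'$ and use the identity
$$\frac1{\lambda_i'\lambda_k'(2\lambda_i'+\lambda_k')}=\frac{2/\lambda_k'-1/\lambda_i'}{4\omega_i-\omega_k}.$$
The result is (6) with $\tau_i=1/\lambda_i'$. The same argument applies to $u$, so A-2) forces $\lambda'=\lambda$. Part a) then identifies $v$.

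For c), fix a nonzero integer vector $n$ and consider
$$\Pi_n(A)=\prod_{\pi}\sum_in_i\lambda_{\pi(i)},\tag{10}$$
where $\pi$ runs over all permutations. This is a symmetric polynomial in the eigenvalues of $AK$, hence a polynomial in $A$. It is not identically zero, because symmetric matrices $A$ that commute with $K$ realize every real spectrum of $AK$. The union of the zero sets of the $\Pi_n$ is therefore null.

Now vary only $p$. The quantities $g,\lambda_i,r_i,W_{ki}$ stay fixed. By (9) applied to $u$, the matrix of (6) is $\operatorname{diag}(\lambda_k\,p^TA^{-1}r_k)$ plus a matrix that does not depend on $p$. Its determinant is a polynomial in $p$ whose part of degree $N$ is $\prod_k\lambda_k\,p^TA^{-1}r_k\not\equiv0$. It vanishes only on a null set. ∎

### C. Proof of Proposition 3

Let $b$ be smooth. On an open set where $D^2u+tD^2b$ is invertible for all $t\in[0,1]$, define the linear operators
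$$Z_bw=\big(\nabla u+\tfrac12\nabla b-c\big)^TA\,\nabla w,$$
$$L_bw=\operatorname{tr}(G_bD^2w)+\big(p-B(\nabla u+\tfrac12\nabla b)\big)^T\nabla w,$$
where $G_b=\int_0^1(D^2u+tD^2b)^{-1}dt$. Since $f$ and $q_1$ are quadratic, for $v=u+b$ we have
$$Z_bb=f(\nabla v)-g,\qquad L_bb=q_1(\nabla v)+\log|\det D^2v|-\ell.\tag{11}$$

Set $L_b^{(0)}=L_b$ and $L_b^{(k+1)}=[Z_b,L_b^{(k)}]$. Because $Z_b$ is a vector field, each $L_b^{(k)}$ has order at most two and annihilates constants. Consider the finite family of operators
$$\partial^\alpha\circ Z_b\quad(|\alpha|\le N),\qquad \partial^\beta\circ L_b^{(k)}\quad(|\beta|=N-1,\ 0\le k<N).\tag{12}$$
They have order at most $N+1$ and annihilate constants. Their values on $w$ at $y$ thus form a vector $M_b(y)Jw(y)$, where $Jw$ lists the derivatives of $w$ of orders $1$ to $N+1$. Put
$$\delta_b=\det(M_b^TM_b).$$
For $b=0$, the function $\delta_0(y;\theta)$ is defined for all $y$, all symmetric $A,B$ and all vectors $c,p$. It is a polynomial in $\theta$ of degree at most some $d=d(N)\geq1$, with coefficients smooth in $y$.

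**Lemma 2.** *For every $y$, the polynomial $\delta_0(y;\cdot)$ is not identically zero.*

**Proof:** Choose $c=\nabla u(y)$, and choose $A$ so that A-1) holds with $K=D^2u(y)$. Take any $B$ and $p$. With $z$ centered at $y$,
$$Z_0=(Ez+O(|z|^2))^T\nabla .$$
Suppose $M_0(y)$ has a nonzero null vector. Write it as $Jw(y)$, where $w$ is a polynomial in $z$ of degree at most $N+1$ without constant term. Let $w^{[n]}$ be its lowest nonzero homogeneous part.

Suppose first that $n\le N$. The first group in (12) says that all derivatives of $Z_0w$ of order at most $N$ vanish at $y$. Hence $(Ez)^T\nabla w^{[n]}=0$. As in Appendix B, this contradicts A-1).

So $n=N+1$. Let $G^{(k)}$ be the symmetric matrix of second-order coefficients of $L_0^{(k)}$ at $y$. The field $Z_0$ vanishes at $y$ and has Jacobian $E$ there, so the product rule gives
$$G^{(k+1)}=-EG^{(k)}-G^{(k)}E^T.$$
Since $G^{(0)}=K^{-1}$, equation (5) yields $G^{(k)}=\sum_i(-2\lambda_i)^k\lambda_i^{-1}r_ir_i^T$.

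The second group in (12) says that the part of degree $N-1$ of $L_0^{(k)}w$ vanishes. As $w$ is homogeneous of degree $N+1$, this means
$$\sum_i(-2\lambda_i)^k\lambda_i^{-1}\,\partial_{r_i}^2w=0,\qquad k=0,\dots,N-1.$$
The $\lambda_i$ are distinct, so this Vandermonde system gives $\partial_{r_i}^2w=0$ for all $i$. Then $w$ has degree at most one in each of the $N$ coordinates $\zeta_i$. This is impossible in degree $N+1$. Hence $M_0(y)$ is injective and $\delta_0(y;\theta)>0$. ∎

**Lemma 3.** *For a.e. $\theta$, the function $\delta_0(\cdot;\theta)$ has, at every $y\in\mathbb R^N$, a nonzero derivative of some order between $0$ and $Nd$.*

**Proof:** We use the following form of the Remez inequality [14]. If $\varphi\neq0$ is a polynomial of degree at most $d$ and $\mathcal B\subset\mathbb R^n$ is a ball, then
$$\operatorname{vol}\{\theta\in\mathcal B:|\varphi(\theta)|\le\eta\max_{\mathcal B}|\varphi|\}\le4n\,\eta^{1/d}\operatorname{vol}\mathcal B.$$

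Fix a closed unit cube of values of $y$ and a closed ball $\mathcal B$ of parameters. By Lemma 2 and compactness, $\max_{\mathcal B}|\delta_0(y;\cdot)|$ is bounded away from zero on the cube. Divide the cube into $h^{-N}$ subcubes of side $h$.

Suppose that, for some $\theta\in\mathcal B$, all derivatives of order at most $Nd$ vanish at a point of the cube. Taylor's theorem gives $|\delta_0(y';\theta)|=O(h^{Nd+1})$ at the center $y'$ of a subcube containing that point, uniformly in $\theta$. Apply the Remez inequality at each center and add. The set of such $\theta$ has outer measure
$$O\big(h^{-N}h^{(Nd+1)/d}\big)=O(h^{1/d}).$$
Let $h\to0$, and take a countable union over cubes and balls. ∎

To prove the proposition, fix $\theta$ as in Lemma 3 and let $b=v-u$. The set $\mathcal F$ of points where $\nabla b$ is flat is closed and nonempty. We show that it is open.

Let $y_*\in\mathcal F$. Since $D^2b(y_*)=0$, the operators $Z_b$ and $L_b$ are defined on a neighborhood $\mathcal U$ of $y_*$. Their coefficients have the same Taylor series at $y_*$ as those of $Z_0$ and $L_0$. Hence $\delta_b$ and $\delta_0$ have the same Taylor series there. By Lemma 3, $\delta_b$ is not flat at $y_*$.

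By (3), (4) and (11), we have $Z_bb=L_bb=0$. Every operator in (12) therefore annihilates $b$, that is, $M_bJb=0$. So $\delta_b$ vanishes identically on the open set $\{y\in\mathcal U:\nabla b(y)\ne0\}$, and is flat at each point of $\mathcal U$ in its closure. Thus $y_*$ is not in that closure, and $\nabla b=0$ near $y_*$. By connectedness, $\mathcal F=\mathbb R^N$. ∎

### D. Proof of Theorem 1b)

Here $c=p=0$. Let $y_0$ be the given zero of $\nabla u$, and fix $A$ satisfying A-1). By Proposition 2a), equation (3) has at most $2^N$ formal solutions with $\nabla v(y_0)=0$. This list does not depend on $B$. For a listed $v$, equation (4) is the formal identity
$$\operatorname{tr}\big[B(\nabla v\nabla v^T-\nabla u\nabla u^T)\big]=2\log\left|\frac{\det D^2v}{\det D^2u}\right|.\tag{13}$$

Suppose $\nabla v\nabla v^T=\nabla u\nabla u^T$. Formal power series form an integral domain, and $\partial_1u\ne0$. The $(1,1)$ entry gives $\partial_1v=\pm\partial_1u$, and the first row then gives $\nabla v=\pm\nabla u$.

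For every other listed $v$, the left side of (13) is therefore a nonzero linear function of $B$, and (13) confines $B$ to a proper affine subspace. So for a.e. $B$ only $\pm u$ remain. The exceptional set of pairs $(A,B)$ is the projection of a Borel set of triples $(A,B,v)$, with $v$ regarded as a real sequence. It is thus Lebesgue measurable, and it is null by Fubini's theorem.

Take a pair outside this set, and a network $(v,T')\in\mathcal R_{\rm an}$ with the same outputs. As in part a), $\nabla v(y_0)=0$. Hence $v=\pm u$, first formally and then by analyticity. Replacing $(v,T')$ by $(-v,T'(-\,\cdot))$ preserves the output laws, so we may assume $v=u$. Lemma 1 finishes the proof. ∎

### E. Proofs of Propositions 4 and 5

*Proposition 4.* Let $(v,T')$ have the same outputs. Taking ratios in (2) gives
$$\mathbf 1^T\nabla v=\mathbf 1^T\nabla u,\qquad|\nabla v|^2=|\nabla u|^2,\qquad\nabla v^TD^{-1}\nabla v=\nabla u^TD^{-1}\nabla u.\tag{14}$$
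Thus $\nabla v(y_0)=0$. For $Q=D^2v(y_0)K^{-1}$, the lowest-order terms give
$$\mathbf 1^TQ=\mathbf 1^T,\qquad Q^TQ=I,\qquad Q^TD^{-1}Q=D^{-1}.$$
The last two make $Q$ diagonal, and the first then gives $Q=I$.

Suppose $v-u$ is not constant, and let $\varphi$ be its lowest nonzero homogeneous part of positive degree. This degree is at least three, so (14) gives
$$\mathbf 1^T\nabla\varphi=0,\qquad(Kz)^T\nabla\varphi=0,\qquad(D^{-1}Kz)^T\nabla\varphi=0.$$
The subspace $\mathcal W=\{w:\partial_w\varphi\equiv0\}$ contains $\mathbf 1$. Differentiating the last two identities along $w\in\mathcal W$ shows that $Kw$ and $D^{-1}Kw$ lie in $\mathcal W$. Since $K$ is invertible, $K\mathcal W=\mathcal W$, and hence $D^{-1}\mathcal W\subset\mathcal W$.

The vectors $D^{-k}\mathbf 1$ span $\mathbb R^N$, so $\varphi$ is constant, a contradiction. Thus $\nabla v=\nabla u$, and Lemma 1 applies. ∎

*Proposition 5.* Let $A_m=D_1^{-1}-D_m^{-1}$ for $m=2,3$, and define $A_m'$ likewise. For a.e. triple, $A_2$ is invertible and $A_2^{-1}A_3$ has distinct diagonal entries.

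We claim that $A_2K$ also satisfies A-1) for a.e. triple. Take $A_2=\operatorname{diag}(s,s^2,\dots,s^N)$ with $s\downarrow0$. The sum of the $k\times k$ principal minors of $A_2K$ is $s^{k(k+1)/2}(\gamma_k+O(s))$, where $\gamma_k\ne0$ is the $k$th leading principal minor of $K$. By the Newton polygon, the eigenvalues have exact orders $s,s^2,\dots,s^N$. Each polynomial (10) is therefore nonzero on diagonal matrices, which proves the claim.

By (2), $K'=D^2v(y_0)$ is invertible, and $\nabla v^TA_m'\nabla v-\nabla u^TA_m\nabla u$ is constant. Its first derivatives at $y_0$ give $A_m'\nabla v(y_0)=0$. Its second derivatives then give
$$A_m=Q^TA_m'Q,\qquad Q:=K'K^{-1}.$$
So $A_2'$ is invertible, $\nabla v(y_0)=0$, and the constants vanish. As in [10], the relation $A_2^{-1}A_3=Q^{-1}(A_2')^{-1}A_3'Q$ shows that $Q$ is monomial. Since $QK=K'$ is symmetric, B-2) gives $Q=tI$.

Replace $v$, $T'$ and $D_m'$ by $v/t$, $T'(t\,\cdot)$ and $D_m'/t^2$. The outputs are unchanged, and now $K'=K$ and $A_2'=A_2$. Proposition 2a) and analyticity give $\nabla v=\nabla u$, and Lemma 1 gives $T'=T$ a.e. Both input laws are the image of $\nu_m$ under $\nabla u$, so $D_m'=D_m$. ∎

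### F. Proof of Theorem 2

Fix $\theta$ for which Theorem 1a) and Lemma 3 hold. Implied constants may depend on the quantities listed in the theorem and on the derivative order $k$, but not on $v$. The interpolation inequality [15] states that
$$\|w\|_{C^k(\mathcal Q)}\lesssim\|w\|_{C^0(\mathcal Q)}^{1-k/n}\|w\|_{C^n(\mathcal Q)}^{k/n},\qquad k<n.$$
On a family bounded in every $C^n(\mathcal Q)$, it implies
$$\|w\|_{C^k}\lesssim\|w\|_{C^0}^{1-\gamma},\tag{15}$$
where $\gamma>0$ is a small number, to be chosen in terms of $N$ and $\epsilon$.

Let $b=v-u$ and $\eta=\max_{\mathcal Q}|\nabla b|$. The laws $\nu_m^v$ depend continuously on $v$ in total variation, by Scheffé's lemma. So $\hat u$ exists and $\Delta$ is continuous. By Theorem 1a), $\Delta$ vanishes only at $u$. By compactness, it suffices to prove a) in an arbitrarily small neighborhood of $u$ in $\mathcal K$. There $\eta$ is small, and $Z_b$ and $L_b$ are defined on $\mathcal Q$. We may assume $\eta>0$.

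*Upper bound on $\delta_0\nabla b$.* Let $F(y)$ be the integral of $\nu_m^v-\nu_m^u$ over the box between the lowest corner of $\mathcal Q$ and $y$. Then $|F|\le\Delta$ and $\partial_1\cdots\partial_NF=\nu_m^v-\nu_m^u$. The densities are uniformly bounded away from zero on $\mathcal Q$, so (15) gives
$$\|\log\nu_m^v-\log\nu_m^u\|_{C^k}\lesssim\Delta^{1-\gamma}.$$
By (11), $L_bb$ is this difference for $m=1$, and $Z_bb$ is the difference for $m=2$ minus that for $m=1$. Also,
$$\|(Z_b-Z_0)b\|_{C^k}+\|(L_b-L_0)b\|_{C^k}\lesssim\|\nabla b\|_{C^{k+1}}^2\lesssim\eta^{2-2\gamma}.$$

Each operator in (12) built from $Z_0$ and $L_0$ has the form $P_1Z_0+P_2L_0$, for fixed differential operators $P_1,P_2$ with smooth coefficients. Hence $|M_0Jb|\lesssim\Delta^{1-\gamma}+\eta^{2-2\gamma}$ on $\mathcal Q$. Multiplying by $\operatorname{adj}(M_0^TM_0)M_0^T$ gives
$$\max_{\mathcal Q}|\delta_0\nabla b|\lesssim\Delta^{1-\gamma}+\eta^{2-2\gamma}.\tag{16}$$

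*Lower bound on $\delta_0\nabla b$.* By (15), $\|D^2b\|\lesssim\eta^{1-\gamma}$ on $\mathcal Q$. So $|\nabla b|\ge\eta/2$ on a subcube of $\mathcal Q$ of side $h\asymp\eta^\gamma$ that contains a maximizer.

By Lemma 3 and compactness, the Taylor polynomial of degree $Nd$ of $\delta_0$ at any point of $\mathcal Q$ has a coefficient bounded away from zero. Center it in the subcube. After rescaling, equivalence of norms on polynomials shows that its maximum modulus on the subcube is $\gtrsim h^{Nd}$. The remainder is $O(h^{Nd+1})$. For small $\eta$, therefore,
$$\max_{\mathcal Q}|\delta_0\nabla b|\gtrsim\eta^{1+Nd\gamma}.\tag{17}$$

*Conclusion.* If $(Nd+2)\gamma<1$ and $\eta$ is small, the last term of (16) can be absorbed in (17). This gives $\eta\lesssim\Delta^{(1-\gamma)/(1+Nd\gamma)}$. Applying (15) once more and taking $\gamma$ small proves a).

Boxes in $\mathbb R^N$ have Vapnik–Chervonenkis dimension $2N$, so $\mathbb E\,\rho(\hat\nu_m,\nu_m^u)\lesssim\sqrt{N/P}$ [16]. By the bounded differences inequality,
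$$\max_m\rho(\hat\nu_m,\nu_m^u)\lesssim\sqrt{(N+t)/P}$$
with probability at least $1-e^{-t}$. The definition of $\hat u$ gives $\Delta(\hat u)\le2\max_m\rho(\hat\nu_m,\nu_m^u)$, so b) follows from a) with $2\epsilon$ in place of $\epsilon$.

For c), take $s=1$, $t=P^{1/3}$ and $\epsilon=1/16$ in (7). The Hessian error is then $O(P^{-7/24})$. For large $P$, non-edges fall below the threshold $P^{-1/4}$ and edges lie above it. ∎
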